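# Correcting Nonresponse Bias Using Randomized Request Dates When Responses Are Delayed and Depend on Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated data requests are known to identify local average responses when subjects answer without delay and their answers do not depend on the date. We remove both restrictions by randomizing the date of a request. Date effects may be arbitrary, and delays may be arbitrarily related to the variable of interest. A linear instrumental variables coefficient then recovers the local average response with a worst-case error that we compute exactly and that no other request design can reduce. The error vanishes as the field period grows, for every reference date, if and only if observed response timing satisfies two explicit conditions. With bounded delays and day-to-day overlap in availability, a field period of order $\log N$ is sufficient for root-$N$ inference, and in general it is necessary.

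## 1 Introduction

Surveys stay in the field for days or weeks, and both the answers and the people giving them change during that time. Voting intentions move with the news, reported well-being differs between weekdays and weekends, and students revise their career plans as grades arrive. Some subjects answer on the day they are asked, while others wait for a free moment. A gap between early and late answers may therefore reflect who answered or when they answered. Corrections that extrapolate from this gap to nonrespondents need the first component alone.

Harris, Eckhardt, and Goldfarb (2024), henceforth HEG, prove that a Wald ratio computed from panel data on requests identifies the mean of the requested variable among compliers, which they call the local average response. Their theorem requires answers to be accurate on average at every date, and it rules out delay. They single out these two restrictions as the main threats, and they explain that randomizing the number of requests does not help when answers depend on time. For subjects who answer promptly, they suggest randomizing the timing of requests.

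Our starting point is that postponing a request changes when its compliers answer but need not change who eventually answers. The request date can then instrument for the response date even when delays are self-selected. The difficulty is that a survey must close. Late requests lose their slow compliers, so the instrument is invalid near the end of the field period, and the equations for early dates depend on the late ones. We determine exactly how much of this contamination reaches an earlier date.

Like HEG, we build on Imbens and Angrist (1994) and on the use of survey effort by Behaghel et al. (2015), DiNardo et al. (2021), and Dutz et al. (2021), who model a subject's answer as independent of its date. The rolling cross-section design of Johnston and Brady (2002) staggers release dates so that the interview date can be treated as random, whereas we leave it endogenous. Our equations resemble the nonparametric instrumental variables problem of Newey and Powell (2003), except that some of the moment conditions are false. Their triangular form resembles the recursions of Cellini, Ferreira, and Rothstein (2010) and Ferman and Tecchio (2025), which start from an uncontaminated first period. Ours must start from the contaminated last period.

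Our main result shows that the instrumental variables coefficient is a convex average of the requested variable among compliers, and it gives necessary and sufficient conditions for the weights to become uniform (Theorem 1). HEG's formula is the special case with no delay. We also prove that the resulting error bound is the best possible (Theorem 2), find the order of its worst-case exponential decay (Theorem 3), obtain root-$N$ inference (Theorem 4), and identify quantiles under nonadditive date effects (Theorem 5).

The convergence argument adapts ideas from the theory of finite inhomogeneous Markov chains (Blackwell, 1945; Sonin, 2008) and of consensus algorithms (Touri and Nedić, 2014; Bolouki and Malhamé, 2016). In particular, our connectedness condition and variance identity are versions of Touri and Nedić's infinite flow property and quadratic Lyapunov identity. Unbounded delays give infinitely many states, so we prove what we need directly. In Section 3, we illustrate the results in a population where all quantities have closed forms.

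## 2 Correcting Nonresponse With Staggered Requests

We use the notation of HEG. Subject $i$ has a requested variable $Y_i^*$ and has accumulated $R_{it}$ requests by date $t$. The indicator $S_{it}(k)$ records willingness to respond on date $t$ after $k$ requests, with $S_{it}(0)=0$, and $Y_{it}(1,k)$ is the answer that would be given. A subject responds once, on the first date with $S_{it}(R_{it})=1$. We observe the indicator $S_{it}$ of responding on date $t$ and, if it equals one, the answer $Y_{it}$. The retained response is $\hat Y_{it}=\sum_{k\le t}S_{ik}Y_{ik}$, and $\hat S_{it}=\sum_{k\le t}S_{ik}$. All outcomes are integrable.

Fix a request number $r\ge1$. The first $r-1$ requests are sent on fixed dates, labeled zero or earlier. Request $r$ is sent on date $D_i\in\{1,\dots,T,\infty\}$, where $\infty$ means that it is withheld, and no further request follows. The record ends on date $T$. Potential outcomes are defined for all dates and do not depend on $T$.

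### 2.1 Modeling Delayed Response

Let $\tau_i(s)$ be the response date when $D_i=s$, with $\tau_i(s)=\infty$ if the subject never responds. A *complier* has $\tau_i(\infty)=\infty$ and $\tau_i(1)<\infty$. We write $\kappa$ for the share of compliers, and $\mathbb P_C$ and $\mathbb E_C$ for probabilities and expectations among them. The target is the local average response
$$\mu=\mathbb E_C[Y_i^*].$$
When willingness is monotone in requests and constant over time, this is HEG's parameter $\mathbb E[Y_i^*\mid S_i(r)-S_i(r-1)=1]$. Their parameters for nonadjacent requests are share-weighted averages of these.

A complier is *available* on date $t\ge1$ if $A_{it}\equiv S_{it}(r)=1$. Thus $\tau_i(s)$ is the first available date on or after $s$. Availability may be nonstationary, serially dependent, and related to $Y_i^*$ in any way.

We regress $\hat Y_{iT}$ on a constant and the dated response indicators $S_{i1},\dots,S_{iT}$, using indicators for $D_i$ as instruments. The population coefficients $\beta_T(1),\dots,\beta_T(T)$ solve
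$$\mathbb E[\hat Y_{iT}\mid D_i=s]-\mathbb E[\hat Y_{iT}\mid D_i=\infty]=\sum_{t=1}^T\big(\mathbb E[S_{it}\mid D_i=s]-\mathbb E[S_{it}\mid D_i=\infty]\big)\beta_T(t)\tag{1}$$
for $s=1,\dots,T$.

We now omit the subscript $i$. Let $\ell_t$ be a complier's latest available date in $\{1,\dots,t\}$, with $\ell_t=0$ if there is none. For $s,t\ge1$ and $0\le k<t$, define
$$p_s(t)=\mathbb P_C(\tau(s)=t),\qquad \alpha_t=\mathbb P_C(A_t=1),\qquad \pi(k,t)=\mathbb P_C(\ell_{t-1}=k,\ A_t=1).$$
For $k\ge1$, $\pi(k,t)$ is the share of compliers for whom $k$ and $t$ are successive available dates. For $s\le t$, we have $\tau(s)=t$ exactly when $A_t=1$ and $\ell_{t-1}<s$. Hence
$$p_s(t)=\sum_{k<s}\pi(k,t)\quad(s\le t),\qquad \alpha_t=p_t(t)=\sum_{k<t}\pi(k,t).\tag{2}$$
Conversely, $\pi(k,t)=p_{k+1}(t)-p_k(t)$, where $p_0\equiv0$. We call $p$ the *response timing*.

### 2.2 Identification Assumptions

We begin with the design, which is the only respect in which we ask for more than HEG.

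**Condition 1 (Randomized Request Date):** $D$ is independent of $Y^*$ and all potential outcomes jointly, and each value in $\{1,\dots,T,\infty\}$ has positive probability.

We keep their exclusion restriction, and write $Y_t(1)$ for the potential answer on date $t$.

**Condition 2 (Exclusion):** $Y_t(1,k)$ does not depend on $k$.

Their intertemporal monotonicity condition makes willingness increasing in requests and constant over time. We retain only one of its consequences.

**Condition 3 (No Acceleration):** If $\tau(\infty)<\infty$, then $\tau(s)=\tau(\infty)$ for all $s$.

This condition concerns only subjects who would respond without request $r$. It is vacuous for $r=1$. It holds if responses to earlier requests have ended before date 1. It also holds if willingness is the product of an availability indicator and an indicator that a personal threshold number of requests has been reached. Corollary 1 dispenses with it when date effects are common across groups.

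**Condition 4 (Relevance):** $\kappa>0$ and $\underline\alpha\equiv\inf_t\alpha_t>0$.

Without delay, $\alpha_t=1$, and this reduces to HEG's relevance condition. Our last assumption replaces accuracy on all dates with accuracy on one.

**Condition 5 (Delay-Neutral Errors):**

a. There are unknown numbers $\gamma_t$ such that $\mathbb E_C[Y_t(1)-Y^*\mid\tau(s)=t]=\gamma_t$ whenever $p_s(t)>0$.

b. $\gamma_{t^*}=0$ for a known *reference date* $t^*\ge1$.

Part (a) says that the mean error of compliers who answer on a given date does not depend on how long they waited. Their true values may depend on the wait in any way. The date effects $\gamma_t$ need not be smooth or bounded, and they may differ between the complier groups of different requests. Part (b) holds by definition if the requested variable is the answer a subject would give on date $t^*$. HEG's conditions imply Conditions 2–5, with $\gamma_t=0$ for all $t$.

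### 2.3 Identification Proof

Define weights from the response timing by
$$v_t=0\ \ (0\le t<t^*),\qquad v_{t^*}=\frac1{\alpha_{t^*}},\qquad v_t=\frac1{\alpha_t}\sum_{k<t}\pi(k,t)v_k\ \ (t>t^*).\tag{3}$$
For $T\ge t^*$, set
$$V_T=v_{\ell_T},\qquad \Delta_T^2=\operatorname{Var}_C(V_T).$$

Two properties of the response timing govern $\Delta_T$. Timing is *persistent* if $\sum_tp_s(t)=1$ for every $s$, so that postponing the request loses no compliers in the long run. For a set $B$ of positive dates, let $\Phi(B)$ be the sum of $\pi(k,t)$ over pairs $1\le k<t$ with exactly one member in $B$. This is the expected number of times that a complier's successive available dates cross between $B$ and its complement. Timing is *connected* if $\Phi(B)=\infty$ whenever $B$ and its complement are both infinite.

Connectedness fails, for example, if some compliers are available only on weekends and the rest only on weekdays. It holds if any positive share of compliers never delay, whatever the others do.

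**Theorem 1:** *Suppose that Conditions 1–5 hold and $T\ge t^*$.*

*a. System (1) has a unique solution, and*
$$\beta_T(t^*)=\mathbb E_C[V_TY^*],\qquad 0\le V_T\le1/\alpha_{t^*},\qquad \mathbb E_C[V_T]=1.$$
*The sequence $\Delta_T$ is nonincreasing, with limit denoted $\Delta_\infty$. If $\operatorname{Var}_C(Y^*)\le\sigma^2$, then $|\beta_T(t^*)-\mu|\le\sigma\Delta_T$.*

*b. If timing is persistent and connected, then $\Delta_\infty=0$ for every reference date, and the local average response is identified as*
$$\mu=\lim_{T\to\infty}\beta_T(t^*).$$

*c. If timing is not persistent or not connected, then $\Delta_\infty>0$ for every sufficiently late reference date.*

The law of $V_T$ depends only on $\pi$. We may therefore study it in any population with the same timing, and the following lemma supplies a convenient one.

**Lemma 1:** *There is a Markov chain $(\ell_t)_{t\ge0}$ in which each pair $(\ell_{t-1},\ell_t)$ has the same law as among compliers. In this Markov copy, let $\mathcal G_t=\sigma(\ell_t,\ell_{t+1},\dots)$ and $\mathcal G_\infty=\bigcap_t\mathcal G_t$. For $t>t^*$, we have $V_t=\mathbb E[V_{t-1}\mid\mathcal G_t]$ and*
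$$\Delta_{t-1}^2-\Delta_t^2=\mathbb E[(V_{t-1}-V_t)^2]=\sum_{k<t}\pi(k,t)(v_k-v_t)^2.\tag{4}$$
*Moreover, $V_t$ converges almost surely and in $L^2$ to a limit $V_\infty$, and $V_T=\mathbb E[V_{t^*}\mid\mathcal G_T]$ for $t^*\le T\le\infty$.*

*Proof.* Start the chain at zero and use the transition probabilities $\mathbb P_C(\ell_t=\cdot\mid\ell_{t-1}=k)$. Induction on $t$ gives the pair laws. With $A_t=1(\ell_t=t)$, the copy has the same $\pi$, and hence the same $p$.

The Markov property gives $\mathbb E[V_{t-1}\mid\mathcal G_t]=\mathbb E[V_{t-1}\mid\ell_t]$. If $\ell_t<t$, then $\ell_{t-1}=\ell_t$ and $V_{t-1}=V_t$. If $\ell_t=t$, the conditional mean is $\alpha_t^{-1}\sum_k\pi(k,t)v_k=v_t$. Thus $V_t$ is a bounded reverse martingale. Orthogonality of its increments gives (4), and the reverse martingale convergence theorem gives the rest. ∎

*Proof of Theorem 1.* (a) For $s\le T$,
$$\begin{aligned}
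\mathbb E[\hat Y_T\mid D=s]-\mathbb E[\hat Y_T\mid D=\infty]
&=\kappa\sum_{t=1}^T\mathbb E_C[Y_t(1)\,1(\tau(s)=t)]\\
&=\kappa\sum_{t=1}^Tp_s(t)\gamma_t+\kappa\,\mathbb E_C[Y^*1(\tau(s)\le T)]\\
&=\kappa\sum_{t=1}^Tp_s(t)\gamma_t+\kappa\,\mathbb E_C[Y^*1(\ell_T\ge s)].
\end{aligned}\tag{5}$$
The first line uses Conditions 1–3. Subjects with $\tau(\infty)<\infty$ give the same answer on the same date in both arms, and the other noncompliers respond in neither. The second line uses Condition 5a. The third holds because a complier answers by $T$ exactly when some date in $[s,T]$ is available.

The argument for the first line also shows that the coefficient on $\beta_T(t)$ in (1) is $\kappa p_s(t)$. This matrix is triangular with diagonal entries $\kappa\alpha_t>0$, so (1) has a unique solution.

Let $w_s=v_s-v_{s-1}$. For any date $t$, writing $m=\min(t,T)$, equation (2) gives
$$\sum_{s=1}^Tw_sp_s(t)=\sum_{k<m}\pi(k,t)(v_m-v_k).\tag{6}$$
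For $t\le T$, the right side equals $1(t=t^*)$ by (2) and (3). Multiply (1) and (5) by $w_s/\kappa$ and sum over $s$. Since $\sum_{s\le\ell_T}w_s=V_T$, we obtain
$$\beta_T(t^*)=\gamma_{t^*}+\mathbb E_C[V_TY^*].\tag{7}$$
Equation (7) does not use Condition 5b, so it holds with any date in the role of $t^*$. At the reference date, the first term is zero.

Because $V_{t^*}=A_{t^*}/\alpha_{t^*}$, Lemma 1 gives the range and mean of $V_T$ and the monotonicity of $\Delta_T$. It follows that $\beta_T(t^*)-\mu=\operatorname{Cov}_C(V_T,Y^*)$, and the Cauchy–Schwarz inequality gives the bound.

(b) Work in the Markov copy. Suppose $v_{t_j}\to x$ along a subsequence. Each event $\{A_{t_j}=1\}$ has probability at least $\underline\alpha$, so infinitely many of them occur with probability at least $\underline\alpha$. When they do, $V_\infty=x$. The bounded sequence $(v_t)$ therefore has at most $1/\underline\alpha$ limit points.

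Suppose it has more than one, and choose $c$ strictly between the two smallest. There are $\delta>0$ and $t_1\ge t^*$ such that $|v_t-c|\ge\delta$ for all $t\ge t_1$. The set $B=\{t:v_t>c\}$ and its complement are both infinite. Pairs with $k<t_1$ contribute at most $t_1$ to $\Phi(B)$, because $\sum_t\pi(k,t)\le1$. Every other crossing pair has $|v_k-v_t|\ge2\delta$. Summing (4) over $t$ gives
$$\Phi(B)\le t_1+\Delta_{t^*}^2/(4\delta^2)<\infty,$$
which contradicts connectedness. Hence $v_t$ converges.

Persistence gives $\mathbb P(\ell_T\ge s)\to1$ for each $s$, so $\ell_T\to\infty$ almost surely. Thus $V_\infty$ is constant and $\Delta_\infty=0$. In the original population, $V_T$ is uniformly bounded and tends to one in probability, so $\mathbb E_C[V_TY^*]\to\mu$.

(c) Again work in the Markov copy. If $\sum_tp_s(t)<1$, then with positive probability no date from $s$ onward is available. For $t^*\ge s$, we have $V_\infty=0$ on this event. Since $\mathbb E[V_\infty]=1$, it follows that $\Delta_\infty>0$.

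Now suppose that timing is persistent, but $\Phi(B)<\infty$ for an infinite set $B$ with infinite complement. Let $\phi_n$ be the part of $\Phi(B)$ that comes from pairs with $k\ge n$, so that $\phi_n\to0$. Let $F\in\mathcal G_\infty$ be the event that only finitely many available dates lie outside $B$.

If $n\in B$, the event $\{A_n=1\}\cap F^c$ requires a crossing from date $n$ onward. If $n\notin B$, the same is true of $\{A_n=1\}\cap F$, almost surely, by persistence. In either case the event has probability at most $\phi_n$. Therefore $\mathbb P(F\mid A_n=1)$ tends to one along $B$ and to zero along its complement. In particular, $\underline\alpha\le\mathbb P(F)\le1-\underline\alpha$.

If $\Delta_\infty=0$ at the reference date $t^*=n$, Lemma 1 gives
$$\mathbb P(F\mid A_n=1)=\mathbb E[V_n1_F]=\mathbb E[V_\infty1_F]=\mathbb P(F).$$
This is impossible for large $n$. ∎

Without delay, $V_T\equiv1$ and $w_s=1(s=t^*)$, so identification is exact at $T=t^*$. Nobody then responds between requests, so the withheld arm can be replaced by the date $t^*-1$ record of the arm with $D=t^*$. The coefficient $\beta_T(t^*)$ becomes HEG's Wald ratio between adjacent panel rows. Under their conditions every date is a valid reference date, which recovers their conclusion that one nonrandom schedule suffices.

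With delay, the next result shows that the error in Theorem 1 is a limit of the data and not of the regression.

**Theorem 2:** *Fix a complier share and a response timing that satisfy Condition 4, a horizon $T$ with $t^*\le T\le\infty$, and $\sigma>0$. There are two populations with this share and timing that satisfy Conditions 2–5 and $\operatorname{Var}_C(Y^*)\le\sigma^2$, and whose local average responses are $\sigma\Delta_T$ and $-\sigma\Delta_T$. They generate the same distribution of data through date $T$ under every randomly assigned request schedule.*

*Proof.* If $\Delta_T=0$, set all outcomes to zero. Otherwise, let noncompliers never respond. Give compliers the availability of the Markov copy, with $S_t(k)=A_t1(k\ge r)$ and $A_t=0$ for $t\le0$. Define
$$\eta=\sigma(V_T-1)/\Delta_T,\qquad h_t=\mathbb E[\eta\mid A_t=1]\quad(1\le t\le T),$$
and set $h_t=0$ on other dates. Then $\eta$ has mean zero and variance $\sigma^2$. By Lemma 1,
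$$h_{t^*}=\mathbb E[\eta V_{t^*}]=\mathbb E[\eta V_T]=\sigma\Delta_T.$$

Index the two populations by a sign, and set $Y^*=\pm(\eta-h_{t^*})$. Let $Y_t(1)$ take the two values $2\|\eta\|_\infty$ and $-2\|\eta\|_\infty$, with mean $\pm(\eta-h_t)$ conditional on the availability path. Conditions 2–4 hold by construction. Condition 5 holds with $\gamma_t=\pm(h_{t^*}-h_t)$, and $\mu=\mp\sigma\Delta_T$.

Under any schedule, a complier's response date is $\tau(s)$ for some $s$ determined by the schedule. For $t\le T$, the event $\{\tau(s)=t\}$ depends only on $\ell_0,\dots,\ell_t$ and implies $\ell_t=t$. Since $\eta$ is $\mathcal G_t$-measurable, the Markov property gives $\mathbb E[\eta\mid\tau(s)=t]=h_t$. In both populations, the observed answer thus has conditional mean zero and takes each of its two values with probability one half. ∎

Any function of the data distribution errs by at least $\sigma\Delta_T$ in one of these populations, so $\beta_T(t^*)$ has the smallest possible worst-case error. Taking $T=\infty$ shows that a response timing guarantees identification at every reference date if and only if it is persistent and connected.

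### 2.4 Practical Considerations Regarding Design and Assumptions

The first stage of (1) reveals $\kappa p_s(t)$, so persistence and connectedness are restrictions on observables. The share $\kappa$ is also revealed if all compliers answer a date 1 request by date $T$, and then $\Delta_T$ can be computed without using any answers. Otherwise, an upper bound on $\kappa$ gives an upper bound on $\Delta_T$, because $1+\Delta_T^2$ is proportional to $\kappa$ when the first stage is held fixed.

#### 2.4.1 Sensitivity to the Length of the Field Period

The decay of $\Delta_T$ depends on how long compliers wait and on how many are available on two consecutive dates. For an integer $L\ge1$, let $\omega_L=\sup_s\mathbb P_C(\tau(s)\ge s+L)$.

**Theorem 3:** *Let $\varepsilon>0$ and $\theta=\varepsilon(\varepsilon+1/L)$.*

*a. If $\pi(t-1,t)\ge\varepsilon$ for all $t\ge2$, then*
$$\Delta_T^2\le\frac1{\alpha_{t^*}}\Big(1-\frac\theta{12}\Big)^{\lfloor(T-t^*)/L\rfloor}+\frac{\omega_L}{\alpha_{t^*}^2}.$$

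*b. For every $L\ge2$ and $\varepsilon\le1/26$, there is a timing with $\pi(t-1,t)=\varepsilon$ for all $t\ge2$ and $\omega_L=0$ such that, for all $T\ge t^*$,*
$$\Delta_T^2\ge\exp\Big\{-170\,\theta\Big(1+\frac{T-t^*}L\Big)\Big\}.$$

The proof is in Appendix A. With delays shorter than $L$, the worst-case decay rate per date is therefore $\theta/L$ up to universal constants, which we have not optimized. Part (a) requires no stationarity.

For estimation, let $\lambda_\infty=1/2$ and $\lambda_s=1/(2s(s+1))$. Assign independent random samples of size $N_s=\lfloor\lambda_sN\rfloor$ to the arms $s\in\{1,\dots,T,\infty\}$, and let $\hat\beta_T$ solve the sample version of (1).

**Theorem 4:** *Suppose that Conditions 1–5 hold, that $Y^*$ and all answers are uniformly bounded, that $\pi(t-1,t)\ge\varepsilon$ for all $t\ge2$, and that $\omega_L=0$. Let $T=\lceil c\log N\rceil$ with $c>12L/\theta$. Then $\sqrt N(\hat\beta_T(t^*)-\mu)$ converges in distribution to $\mathcal N(0,\Omega)$ with $\Omega<\infty$, and the heteroskedasticity-robust estimator of $\Omega$ is consistent. Conversely, if $T=o(\log N)$, then under the timing in Theorem 3b no request design and estimator are root-$N$ consistent uniformly over populations with outcomes in $[-2,2]$.*

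The proof is in Appendix B.

#### 2.4.2 Sensitivity to How Subjects React to Requests

A reminder may hurry subjects who would have answered anyway, which violates Condition 3. If date effects are shared across groups, they can be learned from the first request and then removed from any schedule.

**Corollary 1:** *Suppose that the hypotheses of Theorem 1b hold for $r=1$. Then $\gamma_t=\lim_T[\beta_T(t)-\beta_T(t^*)]$ for every $t$. Let $a$ and $a'$ be randomly assigned schedules, possibly equal, with response dates $\tau^a,\tau^{a'}\ge1$. Suppose that under each schedule, subjects who respond on date $k$ have mean error $\gamma_k$, for all $k$. Define $\tilde Y_t=\sum_{k\le t}S_k(Y_k-\gamma_k)$. If $\{\tau^{a'}\le t'\}\subset\{\tau^a\le t\}$ and the denominator below is positive, then*
$$\mathbb E[Y^*\mid\tau^a\le t,\ \tau^{a'}>t']=\frac{\mathbb E[\tilde Y_t\mid a]-\mathbb E[\tilde Y_{t'}\mid a']}{\mathbb E[\hat S_t\mid a]-\mathbb E[\hat S_{t'}\mid a']}.$$

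*Proof.* Equation (7) and the proof of Theorem 1b, applied at date $t$, give $\beta_T(t)\to\mu+\gamma_t$. Random assignment and the assumption on errors give $\mathbb E[\tilde Y_t\mid a]=\mathbb E[Y^*1(\tau^a\le t)]$, and likewise for $a'$. Subtracting and dividing completes the proof. ∎

Willingness may also depend on the time since the request, as when each complier has a personal lag. Theorems 1 and 3a remain true if noncompliers are unaffected by $D$, compliers satisfy $s\le\tau(s)\le\tau(s+1)$, and the observable differences $\pi(k,t)\equiv p_{k+1}(t)-p_k(t)$ are nonnegative for $k<t$.

To see this, redefine $\ell_T=\max\{s:\tau(s)\le T\}$, or zero if there is no such $s$. Equations (2) and (5)–(7) are unchanged. We also have $\mathbb P_C(\ell_t=t)=p_t(t)\equiv\alpha_t$ and, for $k<t$,
$$\mathbb P_C(\ell_t=k)=\mathbb P_C(\ell_{t-1}=k)-\pi(k,t).$$
Consider the chain that at date $t$ moves from $k$ to $t$ with probability $\pi(k,t)/\mathbb P_C(\ell_{t-1}=k)$ and otherwise stays at $k$. It has the correct marginal laws and serves as the Markov copy.

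#### 2.4.3 Sensitivity to the Form of Date Effects

Suppose the conditional mean errors in Condition 5a differ from $\gamma_t$ by at most $\delta$. Then (5) changes by at most $\kappa\delta$, so the error bound grows by at most $\delta\sum_{s\le T}|w_s|$.

Additivity can also be replaced by a rank condition in the spirit of Chernozhukov and Hansen (2005) and Athey and Imbens (2006).

**Condition 5′ (Delay-Neutral Distortions):** There are unknown strictly increasing functions $\psi_t$, with $\psi_{t^*}$ the identity, such that $Y_t(1)$ and $\psi_t(Y^*)$ have the same distribution among compliers with $\tau(s)=t$, whenever $p_s(t)>0$.

Let $G_{kt}(y)=\mathbb P_C(\ell_{t-1}=k,A_t=1,Y_t(1)\le y)$ and $G_t=\sum_{k<t}G_{kt}$. The argument for the first line of (5) identifies $\kappa\,\mathbb P_C(\tau(s)=t,Y_t(1)\le y)$, and differencing in $s$ identifies $\kappa G_{kt}$. For $u\in(0,1)$, define $q_T,q_{T-1},\dots,q_{t^*}\in[-\infty,\infty]$ successively as any solutions of
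$$G_k(q_k)=\sum_{t=k+1}^TG_{kt}(q_t)+u\,\mathbb P_C(\ell_T=k).\tag{8}$$
After multiplication by $\kappa$, every term is observable. The right side lies in $[0,\alpha_k]$, so a solution exists when $G_k$ is continuous.

**Theorem 5:** *Suppose that Conditions 1–4 and 5′ hold and that $\omega_L=0$. Suppose that every $G_t$ is continuous, that $G_{t^*}$ is strictly increasing, and that for some $\varepsilon\in(0,1)$ the function $G_{t-1,t}-\varepsilon G_t$ is nondecreasing for all $t>t^*$. If $x$ is the $u$-quantile of $Y^*$ among compliers, then*
$$|G_{t^*}(q_{t^*})-G_{t^*}(x)|\le\tfrac14(1-\varepsilon^L)^{\lfloor(T-t^*)/L\rfloor}.$$
*Hence $q_{t^*}\to x$ as $T\to\infty$, and the complier distribution of $Y^*$ is identified.*

The proof is in Appendix C. We do not claim that this rate is optimal.

## 3 Application: A Stylized Poll With a News Event

Consider a hypothetical poll with a binary question. Forty percent of compliers are available every day, thirty percent only on odd dates, and thirty percent only on even dates. The mean of $Y^*$ is $0.5$ in the first group and $0.25$ in the other two, so $\mu=0.35$. The reference date is $t^*=1$. News arriving that night raises mean answers by $\gamma_t=0.1$ for all $t\ge2$.

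With complete follow-up, the usual Wald ratio equals $0.38$ for a request sent on date 1 and $0.45$ for any later request. Keeping only answers given on date 1 removes the news effect but overweights the first group, and it gives $0.393$.

Here (3) reads $0.7v_t=0.4v_{t-1}+0.3v_{t-2}$, with solution $v_t=1-(-3/7)^t$. Since $\ell_T=T$ with probability $0.7$ and $\ell_T=T-1$ otherwise, Theorem 1 gives
$$\beta_T(1)=0.35-0.1(-3/7)^T,\qquad \Delta_T=(3/7)^{T-1/2}.$$
Table 1 reports both quantities, using $\sigma=1/2$ for a binary variable. After one week, the bias is at most about 0.2 percentage points, whatever the date effects and however $Y^*$ is related to availability.

**Table 1: Population Coefficient and Error Bound, by Field Period**

| $T$ | 1 | 2 | 3 | 5 | 7 |
|---|---|---|---|---|---|
| $\beta_T(1)$ | 0.3929 | 0.3316 | 0.3579 | 0.3514 | 0.3503 |
| $\Delta_T/2$ | 0.327 | 0.140 | 0.060 | 0.011 | 0.002 |

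If the first group were absent, odd and even dates would be disconnected and $\Delta_T$ would equal one for all $T$. No field period could then separate an odd-date effect from a difference between the two remaining groups.

## 4 Conclusion

Randomizing the date of a request identifies local average responses when answers change over time and subjects choose when to give them. For any response timing, we have found the smallest attainable worst-case error at each horizon and the conditions under which it vanishes. One linear instrumental variables regression attains this error.

The method has three limits. Exact identification generally requires a growing field period, which Theorem 2 shows to be unavoidable. Reporting errors on a given date must be unrelated to the length of the wait. Finally, as in HEG, the results concern compliers, so conclusions about subjects who never respond still require a selection model or bounds.

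## Appendix A: Proof of Theorem 3

*Part (a).* Work in the Markov copy. Fix $n\ge t^*$ and set
$$J=\{n+1,\dots,n+L\},\qquad \delta=\Delta_n^2-\Delta_{n+L}^2,\qquad \rho=\max_{t\in J}v_t-\min_{t\in J}v_t.$$
We bound $\rho$ in two ways. By (4), $\varepsilon\sum_{t=n+2}^{n+L}(v_t-v_{t-1})^2\le\delta$. The Cauchy–Schwarz inequality then gives
$$\rho\le\sqrt{L\delta/\varepsilon}.\tag{A.1}$$

Next, every $x$ strictly between $\min_Jv_t$ and $\max_Jv_t$ lies between $v_{t-1}$ and $v_t$ for some consecutive dates in $J$. With probability at least $\varepsilon$, both dates are available, and then $\min_JV_t\le x\le\max_JV_t$. Integrating over $x$ gives the first inequality in
$$\varepsilon\rho\le\mathbb E\Big[\max_JV_t-\min_JV_t\Big]\le2\,\mathbb E\Big[\max_J|V_t-V_{n+L}|\Big]\le4\sqrt\delta.\tag{A.2}$$
The last inequality is Doob's $L^2$ maximal inequality for the martingale $V_t-V_{n+L}$, run backward from $t=n+L$ to $t=n+1$. Its terminal second moment is $\Delta_{n+1}^2-\Delta_{n+L}^2\le\delta$.

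Let $m$ be the midpoint of the range of $v_t$ on $J$. Let $\tau=\tau(n+1)$ and $F=\{\tau\in J\}$. On $F$, we have $V_n=V_{\tau-1}$ and $V_\tau=v_\tau$, so
$$|V_n-m|\le|V_{\tau-1}-V_\tau|+\rho/2.$$
By (4),
$$\mathbb E[(V_{\tau-1}-V_\tau)^21_F]\le\sum_{t\in J}\mathbb E[(V_{t-1}-V_t)^2]=\delta.$$
The complement of $F$ has probability at most $\omega_L$, and $|V_n-m|\le1/\alpha_{t^*}$ always. Since $\Delta_n^2\le\mathbb E[(V_n-m)^2]$, Minkowski's inequality gives
$$x_n\equiv\Delta_n^2-\omega_L/\alpha_{t^*}^2\le(\sqrt\delta+\rho/2)^2.$$

Inequality (A.2) now yields $\varepsilon^2x_n\le9\delta$, and (A.1) yields $(\varepsilon/L)x_n\le9\delta/4$. Adding them gives $\theta x_n\le12\delta$, and therefore
$$x_{n+L}=x_n-\delta\le(1-\theta/12)x_n.$$
Iterating from $x_{t^*}\le1/\alpha_{t^*}$ and using the monotonicity of $\Delta_T$ proves part (a).

*Part (b).* We adapt a device from renewal theory, in which gaps equal one or $L$ and the generating function has a root near $e^{2\pi\mathrm i/L}$ (see Baxendale, 2005, Section 3.1). Let a share $\varepsilon$ of compliers always be available. Let the others be available once every $L$ dates, with uniformly distributed phase. Then $\pi(t-1,t)=\varepsilon$ for $t\ge2$, $\omega_L=0$, and
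$$p_s(s+j)=\varepsilon1(j=0)+(1-\varepsilon)/L,\qquad 0\le j<L.$$

Put $b=\varepsilon/(1-\varepsilon)\le1/25$. For complex $\zeta$ with $|\zeta|\le1$, let $z(\zeta)=e^{(2\pi\mathrm i+\zeta)/L}$. Then
$$L|z(\zeta)-1|\le(2\pi+1)e^{1/2}\le12.5.$$
It follows that $|bL(z(\zeta)-1)|\le1/2$, so the map $\zeta\mapsto\log(1-bL(z(\zeta)-1))$ sends the closed unit disk continuously into itself. Brouwer's theorem gives a fixed point, at which $z=z(\zeta)$ satisfies
$$z^L+bLz=1+bL.\tag{A.3}$$
We have $z\ne1$ because $L\ge2$ and $|\zeta|\le1$. The triangle inequality applied to (A.3) gives $|z|\ge1$, and hence $2(1-\operatorname{Re}z)\le|z-1|^2$. Therefore
$$|z|^{2L}=1+2bL(1-\operatorname{Re}z)+b^2L^2|z-1|^2\le1+12.5^2(b/L+b^2)\le1+170\,\theta,$$
where the last step uses $b\le26\varepsilon/25$.

Rearranging (A.3) and dividing by $z-1$ gives $bL+\sum_{j=0}^{L-1}z^j=0$. Thus $\sum_tp_s(t)z^t=0$ for every $s$. Multiply (6) by $z^t$ and sum over $t$. For $k\le T<t$, we have $\pi(k,t)=\mathbb P_C(\ell_T=k,\tau(T+1)=t)$, so
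$$z^{t^*}=\mathbb E_C[(V_T-v_T)z^{\tau(T+1)}]=\mathbb E_C[(V_T-1)z^{\tau(T+1)}].$$
The second equality uses $\mathbb E_C[z^{\tau(T+1)}]=0$. Since $\tau(T+1)\le T+L$, we conclude that $\Delta_T\ge|z|^{-(T-t^*+L)}$. The bound on $|z|^{2L}$ completes the proof. ∎

## Appendix B: Proof of Theorem 4

Let $\Pi=(\kappa p_s(t))_{s,t\le T}$, and let $\|\cdot\|$ denote the maximum absolute row sum. By (6), row $t$ of $\Pi^{-1}$ is $w^{(t)}/\kappa$, where $w^{(t)}$ is the vector $w$ computed with reference date $t$. Since $\alpha_t\ge\pi(t,t+1)\ge\varepsilon$, we have $|w_t^{(t)}|\le1/\varepsilon$. For $s>t$, equation (4) and Theorem 3a give
$$\varepsilon\,(w_s^{(t)})^2\le\varepsilon^{-1}(1-\theta/12)^{\lfloor(s-1-t)/L\rfloor}.$$
The rows thus decay geometrically, uniformly in $t$. Consequently, $\|\Pi^{-1}\|$ and $\max_t|\beta_T(t)|$ are bounded uniformly in $T$.

The residual $e=\hat Y_T-\sum_{t=1}^TS_t\beta_T(t)$ is uniformly bounded, because each subject responds at most once. By (1), it has the same mean $m$ in every arm. Let $\bar e_s$ be its sample mean in arm $s$, and let $\xi=(\bar e_s-\bar e_\infty)_{s\le T}$. Whenever the sample first stage $\hat\Pi$ is invertible, $\hat\beta_T-\beta_T=\hat\Pi^{-1}\xi$.

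Each entry of $\xi$ and of $\hat\Pi-\Pi$ has mean zero and standard deviation $O(T/\sqrt N)$. Hence $\|\xi\|=O_p(T^2/\sqrt N)$ and $\|\hat\Pi-\Pi\|=O_p(T^3/\sqrt N)$. By the Neumann series, $\hat\Pi$ is invertible with probability tending to one, and $\|\hat\Pi^{-1}-\Pi^{-1}\|=O_p(T^3/\sqrt N)$. Therefore
$$\sqrt N\big(\hat\beta_T(t^*)-\beta_T(t^*)\big)=\frac{\sqrt N}\kappa\Big(\sum_{s\le T}w_s(\bar e_s-m)-v_T(\bar e_\infty-m)\Big)+O_p(T^5/\sqrt N).$$

The leading term is a sum of independent centered variables, one for each subject. They are uniformly $O(N^{-1/2})$, because $|w_s|/\lambda_s$ is bounded. Equation (7) and Theorem 3a give $\beta_T(t)\to\mu+\gamma_t$ for each $t$. By bounded convergence, the variance of $e$ in each fixed arm $s$ tends to a limit $\sigma_s^2$. Also $v_T\to1$, because $\alpha_T(v_T-1)^2\le\Delta_T^2$. By dominated convergence, the variance of the leading term tends to
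$$\Omega=\frac1{\kappa^2}\Big(\sum_{s\ge1}\frac{w_s^2\sigma_s^2}{\lambda_s}+\frac{\sigma_\infty^2}{\lambda_\infty}\Big)<\infty,$$
and the Lindeberg central limit theorem applies. By Theorems 1a and 3a, the bias $\beta_T(t^*)-\mu$ is $O(e^{-\theta T/(24L)})=o(N^{-1/2})$.

The robust estimator of $\Omega$ is the variance of the leading term, with $w/\kappa$ replaced by row $t^*$ of $\hat\Pi^{-1}$, $v_T/\kappa$ by the sum of that row, and each arm's variance by its fitted residual variance. Each replacement has error $O_p(N^{-1/2})$ times a fixed power of $T$, uniformly over arms, and $N/N_s=O(T^2)$. The estimator is therefore consistent.

For the converse, apply Theorem 2 to the timing in Theorem 3b with $\sigma=\alpha_{t^*}\Delta_T$. Then $|\eta|\le1$, so all outcomes lie in $[-2,2]$. The two indistinguishable populations have local average responses that differ by $2\alpha_{t^*}\Delta_T^2$. By Theorem 3b, this gap is $N^{-o(1)}$ when $T=o(\log N)$. ∎

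## Appendix C: Proof of Theorem 5

For every $y$, Condition 5′ and the continuity of each $G_t$ give
$$\mathbb P_C(Y^*=y)=\sum_t\mathbb P_C\big(\tau(1)=t,\ Y_t(1)=\psi_t(y)\big)=0.$$
Hence $\mathbb P_C(Y^*\le x)=u$. Differencing Condition 5′ in $s$ gives
$$G_{kt}(\psi_t(x))=\mathbb P_C(\ell_{t-1}=k,A_t=1,Y^*\le x).$$
Splitting the compliers available on date $k$ according to their next available date, we obtain
$$G_k(\psi_k(x))=\sum_{t=k+1}^TG_{kt}(\psi_t(x))+\mathbb P_C(\ell_T=k,Y^*\le x).\tag{C.1}$$

Let $d_t=G_t(q_t)-G_t(\psi_t(x))$. For $t>t^*$, the differences $G_{kt}(q_t)-G_{kt}(\psi_t(x))$ have a common sign and sum over $k$ to $d_t$. We may therefore write them as $d_tQ(t,k)$, where $Q(t,\cdot)$ is a probability vector. If $d_t=0$, we choose $Q(t,t-1)=1$. The hypotheses imply that $Q(t,t-1)\ge\varepsilon$ and that $Q(t,k)=0$ for $k<t-L$.

Subtracting (C.1) from (8) gives, for $t^*\le k\le T$,
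$$d_k=\sum_{t=k+1}^Td_tQ(t,k)+b_k,\qquad b_k\equiv\mathbb E_C[(u-1(Y^*\le x))\,1(\ell_T=k)].\tag{C.2}$$
Over all $k\in\{0,\dots,T\}$, the numbers $b_k$ sum to zero, vanish unless $T-L<k\le T$, and satisfy $\sum_k|b_k|\le2u(1-u)\le1/2$.

Define $H(t)=0$ for $t<t^*$, $H(t^*)=1$, and $H(t)=\sum_{k<t}Q(t,k)H(k)$ for $t^*<t\le T$. Multiplying (C.2) by $H(k)$ and summing over $k$ gives $d_{t^*}=\sum_kH(k)b_k$. Let $o_n$ be the difference between the largest and smallest values of $H$ on $(n-L,n]$. The properties of $b_k$ imply that $|d_{t^*}|\le o_T/4$.

We have $o_{t^*}\le1$, and $o_n$ is nonincreasing for $n\ge t^*$ because each new value of $H$ averages the previous $L$. For $t^*\le n<t\le n+L\le T$, repeated substitution expresses $H(t)$ as a convex combination of the values on $(n-L,n]$, with weight at least $\varepsilon^L$ on $H(n)$. Hence $o_{n+L}\le(1-\varepsilon^L)o_n$, which proves the bound. Since $G_{t^*}$ is strictly increasing, $q_{t^*}\to x$. ∎
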